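# The Complexity of Verifying Hierarchical Artifact Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical artifact systems, introduced by Deutsch, Li and Vianu, model workflows as a tree of tasks over a database with keys and foreign keys. For arbitrary schemas, the known bounds for verifying their temporal properties are towers of exponentials that grow with the depth $h$ of the tree. With updatable artifact relations, the tower has height $h+2$. We show that for every fixed $h\ge2$, verification is $(h+1)$-EXPSPACE-complete, with or without arithmetic. For unbounded depth it is TOWER-complete. These lower bounds use binary artifact relations whose tuples may contain null values that subtasks later fill in. If stored tuples are never filled in, or if artifact relations are unary, verification is in 4-EXPSPACE regardless of the depth. Without artifact relations it is coNEXPTIME-complete when arithmetic is absent or linear, and in EXPSPACE with polynomial arithmetic.

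## 1 Introduction

A data-driven workflow consults a database and maintains evolving data of its own. To verify it, one must check that a temporal property holds for all of its runs on all databases. This is undecidable in general, and much work has gone into finding expressive models for which it is decidable.

One of the richest such models is the *Hierarchical Artifact System* (HAS) of Deutsch, Li and Vianu [1, 2]. A HAS is a tree of tasks. Each task has a tuple of variables and a set of stored tuples, called its artifact relation, and it can call its children. Properties are written in the temporal logic HLTL-FO. The main theorems of [1] bound the space needed for verification. When the foreign keys may form arbitrary cycles, all of these bounds are non-elementary, even without artifact relations, and no matching lower bounds are given.

We lower these bounds and identify the feature responsible for the tower. It is the ability to retrieve a partly null tuple, have a subtask fill in its null entries, and store it again. We call systems without this ability *rigid*. Table 1 lists the results.

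| Artifact relations | Arithmetic | Space bound in [1] | This paper |
|---|---|---|---|
| none | none | $\exp_h(O(N))$ | coNEXPTIME-complete |
| none | linear | $\exp_{h+1}(O(N))$ | coNEXPTIME-complete |
| none | polynomial | $\exp_{h+1}(O(N))$ | in EXPSPACE |
| rigid | none or linear | $\exp_{h+2}(O(N))$ | in coN4EXPTIME |
| rigid | polynomial | $\exp_{h+2}(O(N))$ | in 4-EXPSPACE |
| arbitrary | any of the three | $\exp_{h+2}(O(N))$ | $(h+1)$-EXPSPACE-complete for fixed $h\ge2$; TOWER-complete for unbounded $h$ |

*Table 1: Verification over arbitrary schemas. $N$ is the input size, $h$ is the number of levels of the hierarchy, and $\exp_k$ is the $k$-fold iterate of $n\mapsto2^n$. In the first five rows, $h$ is part of the input.*

Our upper bounds allow the schema and the arities to be part of the input. Our lower bounds hold for fixed schemas.

The general upper bound separates stored tuples that lie near the inputs and outputs of a task from those that lie far away. Near tuples are tracked individually. Far tuples can be duplicated in the database, so it suffices to count them, with doubly exponentially many counters at any depth. The lower bound exploits the fact that an artifact relation is a *set*. By the pigeonhole principle, a task can transfer information between tuples that it never holds at the same time.

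Sections 2 and 3 review the model and the logic. Section 4 gives the general upper bound, Section 5 the elementary cases, and Section 6 the lower bounds. Section 7 discusses related work. The longer proofs are in the appendix.

## 2 Framework

We recall the model of [1].

**Databases.** A schema is a nonempty finite set of relations. Each has a key attribute, foreign key attributes and real-valued attributes. A database is a finite instance satisfying the key and foreign key constraints. A schema is *acyclic* if its graph of foreign keys is acyclic, and *linearly-cyclic* if each relation lies on at most one simple cycle.

ID variables range over IDs and $\mathtt{null}$, and numeric variables range over $\mathbb R$. A *condition* is a quantifier-free formula built from equalities, database atoms and, if arithmetic is allowed, polynomial inequalities with integer coefficients.

**Tasks.** A HAS $\Gamma$ has a rooted tree of tasks and a pre-condition $\Pi$ on the inputs of the root $T_1$. A leaf has *height* 1, and the *depth* $h$ is the height of the root. A task $T$ has variables, some of which are inputs. It also has an artifact relation $S^T$ and a fixed tuple $\bar s^T$ of ID variables, its *set variables*.

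A *local run* of $T$ begins with its opening service. At that point $S^T$ is empty, and all non-input variables are $\mathtt{null}$ or $0$. The run continues with steps of the following kinds, each guarded by a pre-condition.

- An *internal service* keeps the inputs and gives all other variables arbitrary values satisfying a post-condition. It may insert the old value of $\bar s^T$ into $S^T$. It may then retrieve a tuple, which is removed from $S^T$ and becomes the new value of $\bar s^T$.
- *Opening a child* passes some variables of $T$ to the child's inputs.
- *Closing a child* copies its outputs to designated non-input variables of $T$. An ID variable is overwritten only if it is $\mathtt{null}$.
- *Closing $T$* ends the run, which is then *returning*. The root never closes.

A *segment* starts at the opening of $T$ or at an internal service, and stops just before the next internal service, if there is one. Each child is opened at most once per segment and must close in that segment. The exception is the last segment of a finite non-returning run, called *blocking*, in which some child never returns.

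A *tree of local runs* attaches to each opening of a child a local run of that child, with matching inputs and outputs.

As in the running example and the proofs of [1], stored tuples may contain $\mathtt{null}$. One definition in [1] can be read as excluding this. Under that reading every system is rigid, and Theorem 12 applies to all of them.

**Structures.** Variables may hold IDs that do not occur in the database. To avoid a special case, we add a relation that has only a key attribute and is never mentioned in conditions. A *structure* is a finite or countable instance of the enlarged schema. Its *values* are its keys, $\mathtt{null}$ and the reals. Runs over a structure use only its values.

A run over a database is a run over a structure, once all unused IDs are declared keys of the new relation. Conversely, a run over a finite structure becomes a run over a database by renaming those keys.

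An *extension* of a structure is a structure with additional tuples. Old keys keep their tuples, so extensions preserve runs.

Let $X$ be a finite set of values. We always assume that such sets contain $\mathtt{null}$ and $0$. We write $D|X$ for the tuples of the structure $D$ whose entries all lie in $X$. An *embedding* of $D|X$ in $D'$ is an injection $g$ on $X$ that fixes $\mathtt{null}$ and the reals, sends keys to keys, and maps $D|X$ onto $D'|g(X)$. Embeddings preserve the truth of conditions.

## 3 Hierarchical LTL-FO

An HLTL-FO formula for $T$ is an LTL formula evaluated on finite or infinite local runs of $T$. Its propositions are services, conditions, and expressions $[\psi]_{T_c}$ for children $T_c$. Such an expression holds when the current step opens $T_c$ and the resulting run satisfies $\psi$. A property has the form $\varphi=[\xi]_{T_1}$. *Verification* asks whether $\Gamma\models\varphi$, that is, whether $\xi$ holds in every tree of local runs rooted at $T_1$, on every database. We write $N$ for the size of $(\Gamma,\varphi)$.

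The logic of [1] also has universally quantified global variables, and atoms $S^T(\bar z)$ over them. Both can be eliminated in polynomial time [1, Appendix B.5]. Global variables become inputs of every task. An atom becomes a flag variable, whose correct evolution is expressible in LTL and can be made a premise of the property. Neither change affects the hierarchy or the use of artifact relations.

### Decomposing Runs

Let $\Phi_T$ be the set of formulas $\psi$ such that $[\psi]_T$ occurs in $\varphi$.

**Definition 1.** A *summary* of $T$ is a triple $s=(\nu_{in},\nu_{out},\beta)$. It consists of input values, output values or $\bot$ (no return), and a truth assignment to $\Phi_T$. It is *realizable* over $D$ if some tree of local runs over $D$ rooted at $T$ has these inputs, outputs and truth values.

A summary of the root is *bad* if $\nu_{in}$ satisfies $\Pi$, $\nu_{out}=\bot$, and $\beta(\xi)$ is false. Thus $\Gamma\not\models\varphi$ iff a bad summary is realizable over some database.

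**Definition 2.** A *piece* for $s$ consists of the valuations and services of one segment, a summary *attached* to each opening of a child, and an *exit*. The exit is an internal service or "end". The following must hold.

- The segment obeys all rules of Section 2 that do not mention $S^T$, with the children behaving as their summaries state. In particular, its first valuation is initial or satisfies the post-condition of its first service.
- Its inputs are $\nu_{in}$. If it closes $T$, its outputs are $\nu_{out}$.
- If the exit is a service, its pre-condition holds in the last valuation, all opened children have closed, and $T$ has not closed. Otherwise the segment is returning or blocking.

A piece *retrieves* its first value of $\bar s^T$ if its first service performs a retrieval. It *inserts* its last value of $\bar s^T$ if its exit performs an insertion. The last value differs from the first only in entries that were $\mathtt{null}$.

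A sequence of pieces is *executable* if, starting from the empty set, every retrieved tuple is present when it is retrieved. Adding tuples to the set never prevents a later retrieval.

The *label* of a piece records its exit and, at each position, the service and the truth values of the propositions used in $\Phi_T$. A piece has $O(N)$ positions, so the set $\Lambda$ of labels has size $2^{O(N^2)}$.

The standard translation of LTL [3] gives an automaton $A_s$ over $\Lambda$, with final states for finite words and Büchi states for infinite ones. It checks that:

- the first piece opens $T$, and each later piece starts with the exit of its predecessor;
- a last piece has exit "end", and the run returns iff $\nu_{out}\neq\bot$;
- the formulas of $\Phi_T$ have the truth values given by $\beta$.

The automaton has $2^{O(N)}$ states and is computable in exponential time. It does not depend on the data values in $s$.

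**Lemma 3.** *A summary $s$ is realizable over $D$ iff there is an executable sequence of pieces for $s$ whose labels are accepted by $A_s$ and whose attached summaries are realizable over $D$.*

*Proof.* Cutting the root run of a tree into segments gives such a sequence. Conversely, concatenate the pieces and attach trees realizing the attached summaries. Across an internal service, two valuations are related only through the inputs and $S^T$, so the result is a tree of local runs. Acceptance by $A_s$ ensures that its summary is $s$. ∎

## 4 Verification with Artifact Relations

The plan is to define when a finite set of values *certifies* a summary, by means of a vector addition system with states (VASS). We show that certified summaries are realizable and that realizable summaries have small certificates. The algorithm then guesses a certificate and checks it.

We do not rely on the symbolic runs of [1]. For a leaf task, their types follow foreign keys for polynomially many steps, whereas a leaf with an artifact relation can test keys at exponential distance from its inputs (Lemma 16).

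In our VASS, a transition may decrement one counter and may then increment one. Counters start at zero and must remain nonnegative. Acceptance is by final and Büchi states. A *witness* is a finite accepting run, or a run that visits $(q,\bar z)$ and later ends in $(q,\bar z')$, where $q$ is a Büchi state and $\bar z\le\bar z'$. By Dickson's lemma, an accepting run exists iff a witness does.

**Fact 4** (Rackoff [4], Habermehl [5]). *There is a constant $c$ such that, for all $n,d\ge2$, a VASS with at most $n$ states and $d$ counters that has a witness has one of length at most $n^{2^{d^c}}$.*

The cited results give the exponent $2^{O(d\log d)}$ for ordinary VASS with unit updates. Splitting our transitions in two multiplies the number of states by $O(d)$, which $c$ absorbs.

### 4.1 Certificates

Fix a structure $D$ and a summary $s$ of $T$. The following definitions proceed by induction on the height of $T$.

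A piece for $s$ is *$Z$-certified* if its values lie in $Z$ and each attached summary is certified by a subset of $Z$. A *shape* is a subset of $\{1,\dots,N\}\times\Lambda\times\{0,\dots,N\}$. A shape describes what can be done with one stored tuple as its null entries are filled in.

**Definition 5.** A *template* consists of:

- a finite *support* $Z$ containing the values of $s$;
- tuples $t_1,\dots,t_m$ over $Z$, and a shape $\Delta$ whose indices are at most $m$, where $m\le N$;
- a $Z$-certified piece, the *head*, that inserts $t_1$;
- for each $(i,\lambda,i')\in\Delta$, a $Z$-certified piece with label $\lambda$ that retrieves $t_i$ and inserts $t_{i'}$, or inserts nothing if $i'=0$.

The *anchors* are the keys occurring in $s$ or in the tuple retrieved by the head, if any. Each $t_i$ must contain a key that cannot be reached from an anchor by following foreign keys in $D|Z$.

**Definition 6.** For a finite set $X$, the VASS $V(X,s)$ has states $(q,R)$, where $q$ is a state of $A_s$ and $R$ is a set of tuples over $X$ of the arity of $S^T$. Initially $R=\emptyset$. There is a counter $(\Delta,i)$ for each shape $\Delta$ and each $1\le i\le N$. Every transition advances $A_s$ on one label, and acceptance is that of $A_s$. There are three kinds of transitions.

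1. A *plain move* reads the label of an $X$-certified piece, and performs its retrieval and insertion on $R$.
2. A *head move* uses a template with support contained in $X$ and shape $\Delta$. It reads the label of the head, performs the head's retrieval on $R$, and increments $(\Delta,1)$.
3. A *counter move* uses a shape $\Delta$ and a triple $(i,\lambda,i')\in\Delta$. It reads $\lambda$, decrements $(\Delta,i)$, and increments $(\Delta,i')$ unless $i'=0$.

The set $X$ *certifies* $s$ if it contains the values of $s$ and $V(X,s)$ has an accepting run.

These definitions consult $D$ only through $D|X$. Certificates are therefore preserved by embeddings and by extensions. The next two lemmas are proved in Appendix A.

**Lemma 7.** *A summary certified in a finite structure is realizable over a finite extension of that structure.*

**Lemma 8.** *There is a polynomial $p$ such that, in every structure, every realizable summary of a task of height $j$ is certified by a set of size at most $\exp_{j+1}(p(N))$.*

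### 4.2 Complexity of Verification

The algorithm represents $X$ by a *diagram*, which treats values as names. A diagram gives the sort of each name, identifies $\mathtt{null}$ and $0$, and lists $D|X$. It also assigns truth values to instances of the arithmetic atoms of $(\Gamma,\varphi)$.

A diagram is *consistent* if it is well typed, has at most one tuple per key (exactly one in key-only relations), and its arithmetic part is satisfiable by distinct reals. The last requirement can be checked in polynomial space [6], and in NP for linear arithmetic.

Every consistent diagram comes from a finite structure. To see this, add one new key per relation and one new real. Then give every key that lacks a tuple a tuple whose other entries are these new values. This does not change $D|X$.

**Theorem 9.** *For HAS of depth $h$, with arbitrary schemas, artifact relations and polynomial arithmetic, verification is decidable in space $\exp_{\max(h+1,3)}(\mathrm{poly}(N))$. The polynomial does not depend on $h$.*

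*Proof.* By Lemmas 7 and 8, $\Gamma\not\models\varphi$ iff some consistent diagram on a set $X$ with $|X|\le\exp_{h+1}(p(N))$ certifies a bad summary $s$. Guess the diagram, including all instances of arithmetic atoms, and check its consistency. This takes space $|X|^{O(N)}$.

A state of $V(X,s)$ takes $|X|^{O(N)}$ bits. The number of counters is $N2^{N(N+1)|\Lambda|}\le\exp_2(\mathrm{poly}(N))$. By Fact 4, a witness can be guessed step by step in space $|X|^{O(N)}\cdot\exp_3(\mathrm{poly}(N))$.

To justify a plain or head move, guess the piece or template, and guess a subset of $X$ for each attached summary. Check these certificates recursively. The recursion has depth at most $h\le N$. Savitch's theorem [7] completes the proof. ∎

## 5 Verification with Elementary Complexity

We next give bounds that do not grow with the depth.

**Definition 10.** A HAS is *rigid* if the following holds in every local run. Whenever a piece retrieves a tuple that is not entirely $\mathtt{null}$ and also inserts a tuple, the two tuples are equal.

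For example, a HAS is rigid if each of its tasks has a unary artifact relation, or never stores $\mathtt{null}$, or has no set variable that receives the output of a child.

A *lasso* for $s$ is one of the following:

- a finite executable sequence of pieces for $s$ accepted by $A_s$;
- an executable finite sequence $uv$ of such pieces, with $v$ nonempty, such that some run of $A_s$ is in the same Büchi state after $u$ and after $uv$, and every tuple stored after $u$ is also stored after $uv$.

In the second case, $uv^\omega$ is executable and accepted. The following lemma is proved in Appendix B.

**Lemma 11.** *In a rigid HAS, every summary realizable over $D$ has a lasso of length $L\le\exp_4(\mathrm{poly}(N))$ whose attached summaries are realizable over $D$. Without artifact relations, one can take $L\le2^{O(N)}$.*

**Theorem 12.** *For arbitrary schemas and arbitrary depth, the following hold.*

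1. *Without artifact relations, verification is in coNEXPTIME if arithmetic is absent or linear, and in EXPSPACE with polynomial arithmetic.*
2. *For rigid HAS, verification is in coN4EXPTIME if arithmetic is absent or linear, and in 4-EXPSPACE with polynomial arithmetic.*

*Proof.* Suppose that a bad summary is realizable. Apply Lemma 11 to it, and recursively to all attached summaries. This gives a tree of lassos with at most $M=(NL+1)^h$ pieces. Since $h\le N$, we have $M\le2^{\mathrm{poly}(N)}$ in case 1 and $M\le\exp_4(\mathrm{poly}(N))$ in case 2.

Guess such a tree and a diagram of its values, listing only the instances of arithmetic atoms at its valuations. The guess has size polynomial in $M+N$. So does the time needed to check it, apart from the arithmetic part, which is handled as in Section 4.2.

Conversely, a successful guess yields a finite structure. Applying Lemma 3 from the leaves upward shows that the bad summary is realizable over it. ∎

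## 6 Lower Bounds

Let $G(\mathit{id},f_0,f_1)$ be a relation with two foreign keys, both referencing $G$. The hardness proofs for the following theorems are in Appendix C. Membership follows from Theorems 9 and 12.

**Theorem 13.** *Without artifact relations, verification is coNEXPTIME-complete in each of these cases:*

1. *the schema $\{G\}$, a single task, and no arithmetic;*
2. *a suitable fixed linearly-cyclic schema, unbounded depth, and no arithmetic;*
3. *a suitable fixed acyclic schema, unbounded depth, and linear arithmetic.*

With artifact relations, each level of the hierarchy adds an exponential. The main device is the following. Suppose that a child can recognize the members of a family $u_0,\dots,u_{K-1}$ of keys. The parent stores some tuples $(u_{m+1},\mathtt{null})$ and $(\mathtt{null},u_m)$, and completes some of them to pairs $(u_{m+1},u_m)$. It then retrieves $K$ such pairs.

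Since $S^T$ is a set, this succeeds only if one of the two partial tuples was used up for *every* $m$. The surviving tuples of the second kind therefore form a subset of a shifted copy of those of the first kind. This gives a queue of length $K$, with which the parent can count to $2^K$.

**Theorem 14.** *For every fixed $h\ge2$, verification of HAS of depth $h$ is $(h+1)$-EXPSPACE-complete. For unbounded depth it is TOWER-complete under elementary reductions. Hardness holds over the schema $\{G\}$, without arithmetic, and with binary artifact relations whose tuples may contain $\mathtt{null}$.*

## 7 Related Work

The model and the bounds that we improve are due to Deutsch, Li and Vianu. Our comparisons refer to the arXiv text [1]; a journal version appeared as [2]. We take from [1] the division of runs into segments, the matching of retrievals with insertions, and the use of one VASS per task. Our near tuples play the role of their input-bound tuples. Their counters are indexed by isomorphism types, whose number grows with the depth. Ours are indexed by shapes.

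Li, Deutsch and Vianu [8] obtain EXPSPACE-completeness for an incomparable variant of HAS with acyclic schemas and no arithmetic. We know of no earlier lower bound above EXPSPACE for HAS. For systems without hierarchy, decidability has been shown under feedback freedom [9] and bounded lookback [10], and safety has been studied through model completion [11].

Several techniques are adapted from elsewhere. Copying part of a database over a fixed part is a form of amalgamation, which Bojańczyk, Segoufin and Toruńczyk [12] applied to verification. The separation of small and large capacities in Appendix B is in the style of Rackoff [4]. Appendix C uses Savitch's recursive halving [7] and nested counters in the style of Stockmeyer [13]. The class TOWER is defined by Schmitz [14].

## 8 Conclusion

For arbitrary schemas, we determined the complexity of HAS verification at every fixed depth $h\ge2$ and at unbounded depth. The tower is unavoidable when stored pairs can be filled in, and it disappears for rigid systems. We have not determined the exact complexity in three cases: a single task with an artifact relation, rigid systems, and polynomial arithmetic without artifact relations.

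## Appendix A: Verification with Artifact Relations

### A.1 Proof of Lemma 7

We use induction on the height. Let $X$ certify $s$ in a finite structure $D$, and fix a witness of $V(X,s)$ of length $\ell$.

**Copying templates.** Consider a template with support $Z$. Call a key of $Z$ *free* if it is not reachable from an anchor in $D|Z$. Let $g$ send the free keys to distinct new keys of the same relations, and fix all other values of $D$. For each free key with tuple $t$ in $D$, add the tuple $g(t)$. The result is a finite extension of $D$.

We claim that $g$ restricts to an embedding of $D|Z$. An old value outside $Z$ is also outside $g(Z)$, and there are three cases.

- For a free key with tuple $t$, the tuple $g(t)$ lies within $g(Z)$ iff $t$ lies within $Z$.
- If the tuple of a non-free key lies within $Z$, then all its keys are non-free, so $g$ fixes it.
- If the tuple of a non-free key has an entry outside $Z$, then that entry is outside $g(Z)$.

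This proves the claim. Since $g$ fixes the anchors, it maps each piece of the template to a piece for $s$ with the same label and with certified attached summaries. The copied head retrieves the same tuple as the original. Every $g(t_i)$ contains a new key.

Make $\ell+1$ copies of each template used by the witness, with disjoint sets of new keys. Let $D_1$ be the resulting finite structure.

**Executing the witness.** Follow the witness, repeating its loop forever if it has one. We maintain a set of *tokens*. A token is a copy $g$ of a template together with an index $i$, and it stands for the tuple $g(t_i)$. The invariant is as follows.

- The counter $(\Delta,i)$, at the current position of the witness, equals the number of tokens with shape $\Delta$ and index $i$.
- Distinct tokens use distinct copies.
- The artifact relation contains $R$ and the tuples of all tokens.

Each token's tuple contains a key private to its copy. These tuples are therefore distinct from one another and from the tuples in $R$.

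For a plain move, execute its piece. For a head move, choose a copy of its template not used by any token, execute the copied head, and create a token with index 1. Such a copy exists because there are at most $\ell$ tokens. For a counter move, choose a token of the required shape and index, execute the corresponding piece of its copy, and update or delete the token. At the end of the loop, forget tokens until the counters have the values they had at its start. Each step preserves the invariant.

We obtain an executable sequence accepted by $A_s$ that uses finitely many distinct pieces. It has finitely many attached summaries, all certified in $D_1$. Apply the induction hypothesis to them one at a time, extending the structure each time. Extensions preserve pieces, certificates and realizability, so Lemma 3 applies in the final structure. ∎

### A.2 Proof of Lemma 8

We define bounds $c_j$ on the size of certificates for tasks of height at most $j$, starting with $c_0=0$. Let $s$ be a realizable summary of such a task, and take a sequence of pieces from Lemma 3.

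By induction, each piece is certified by a set of size at most $b=\mathrm{poly}(N)(1+c_{j-1})$ that includes the values of $s$. Put
$$r=\bigl(1+N(N+1)|\Lambda|\bigr)\,b.$$

The *distance* of a key is the length of a shortest foreign key path to it in $D$ from a key of $s$, or $\infty$ if there is none. A tuple with $k$ non-null entries is *near* if all of them have distance at most $kr$. Otherwise it is *far*. Arities and out-degrees are at most $N$, so there are at most $2^{\mathrm{poly}(N)r}$ near tuples.

**Threads.** Match each retrieval with the latest earlier insertion of the same tuple. No other retrieval of that tuple lies between the two, since the tuple would then be absent. The matching is therefore injective, and it partitions the positions of the sequence into finite or infinite chains.

If some piece of a chain inserts a far tuple, call the suffix of the chain starting at the first such piece a *thread*. That piece is its head. Pieces outside threads are *plain*. Plain pieces insert only near tuples. If a plain piece or a head retrieves a tuple, then its predecessor in the chain is plain, so that tuple is near.

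**Each thread yields a template.** Let $t_1,\dots,t_m$ be the distinct tuples inserted by a thread, in order. Each arises from the previous one by filling in null entries. Since $t_1$ is far, it has a non-null entry, and hence $m\le N$.

Every piece after the head determines a triple $(i,\lambda,i')$. Let $\Delta$ be the set of these triples, and keep one piece for each. Let $Z$ be the union of the certifying sets of these pieces and of the head. Then $|Z|\le r$.

Suppose that $t_1$ has $k$ non-null entries. One of them, say $x$, has distance greater than $kr$, and $x$ occurs in every $t_i$. If the head retrieves a tuple, that tuple is near. It thus differs from $t_1$ and has at most $k-1$ non-null entries. So all anchors have distance at most $(k-1)r$.

A key reachable from an anchor in $D|Z$ is reachable in fewer than $r$ steps, and hence has distance less than $kr$. Therefore $x$ is not reachable, and we have a template.

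**Choosing representatives.** Call two plain pieces equivalent if they agree on the label, the retrieved tuple and the inserted tuple. Call two threads equivalent if they have the same shape and their heads agree on the label and the retrieved tuple. There are at most $2^r$ shapes, so there are at most $2^{\mathrm{poly}(N)r}$ classes in all.

Choose one piece or template from each class. Let $X$ be the union of their certifying sets and supports.

The original sequence induces a run of $V(X,s)$. A plain piece or a head gives the move of its representative. Any other piece gives the counter move of its triple, using the shape of its thread.

Each retrieval from $R$ succeeds, because the matching insertion was plain and no retrieval of that tuple intervened. Each decrement succeeds, because $(\Delta,i)$ counts the threads of shape $\Delta$ whose latest piece inserted their $i$-th tuple. The labels are unchanged, so the run is accepting.

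**Size.** We may take $c_j=2^{E(1+c_{j-1})}$, where $E=2^{\mathrm{poly}(N)}\ge4$ does not depend on $j$. Put $d_j=2E(1+c_j)$, so that $d_j\ge 2E$. Then
$$d_j\le4E\cdot2^{d_{j-1}/2}\le2^{d_{j-1}},\qquad d_0=2E.$$
Hence $c_j\le\exp_j(2E)\le\exp_{j+1}(\mathrm{poly}(N))$. ∎

## Appendix B: Proof of Lemma 11

Fix $D$ and a realizable summary $s$. Call a piece for $s$ *usable* if its attached summaries are realizable over $D$ and it obeys the restriction in Definition 10. All pieces of a run realizing $s$ are usable.

Without artifact relations, every sequence is executable. Restrict $A_s$ to the labels of usable pieces. It has an accepting path, or a path followed by a cycle through a Büchi state, of length at most twice its number of states. This proves the second claim.

**Colors.** For the first claim, let $e$ be the all-null tuple. A usable piece retrieves or inserts at most one tuple other than $e$.

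For $t\ne e$, consider the usable pieces that retrieve and insert no tuples other than $t$ and $e$. The *color* of $t$ is the set of their triples (label, retrieved tuple, inserted tuple), with $t$ replaced by a placeholder. Give $e$ a color of its own. There are at most $d=2^{9|\Lambda|}+1$ colors. The *capacity* of a color is the number of tuples that have it, which may be infinite.

Form a VASS with the states of $A_s$ and one counter per color. For each usable piece, it can read the label, decrement the color of the retrieved tuple, if any, and increment the color of the inserted tuple, if any.

For a set $I$ of colors of finite capacity, let $V_I$ be the variant that keeps the counters of $I$ in its state. In $V_I$, incrementing such a counter at its capacity has no effect. A run realizing $s$ gives an accepting run of every $V_I$, because each counter remains at least the number of stored tuples of its color.

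**Choosing $I$.** Let $F=2^{d^c}$, with $c$ from Fact 4. Let $n_I$ be the number of states of $V_I$, which we may assume is at least 2.

Start with $I=\emptyset$. While some color outside $I$ has capacity less than $n_I^F$, add one such color. Each addition increases $n_I$ to at most $n_I^{F+1}$, and there are at most $d$ additions. At the end, $V_I$ has a witness of length at most
$$L=n_I^F\le n_\emptyset^{(F+1)^{d+1}}\le\exp_4(\mathrm{poly}(N)).$$
Every color outside $I$ has capacity at least $L$. Thus no counter exceeds its capacity along the witness.

**Recovering the pieces.** Enumerate the tuples of each color, and represent a counter value $z$ by the first $z$ tuples. A decrement retrieves the $z$-th tuple. An increment inserts the $(z+1)$-st tuple, or the $z$-th if the counter is at capacity.

A transition that decrements and increments the same color thus reinserts the tuple it retrieved. A transition involving two different colors retrieves $e$. By the definition of colors, every transition of the witness is implemented by a usable piece with the required label and tuples. Inequality of counter vectors becomes inclusion of stored sets, so these pieces form a lasso. ∎

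## Appendix C: Lower Bounds

### C.1 Tasks as Programs

We describe tasks by nondeterministic programs. The control state consists of bits, including a program counter, and its updates are given by Boolean formulas. An instruction performs the following actions in order.

1. It retrieves a tuple into the set variables $(s_1,s_2)$, or guesses their values.
2. Optionally, it fills their null entries with guessed values.
3. It tests an existential formula, and may call a child. The arguments are inputs, set variables, control bits or guessed values.
4. Optionally, it inserts $(s_1,s_2)$.

Without artifact relations, only action 3 is used. An execution continues only if its tests succeed and the children it calls halt.

To compile a program, give its task one internal service for each combination of insertion and retrieval. All pre- and post-conditions are true, except that the root cannot close. Represent bits by ID variables that are null or non-null.

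Each instruction occupies one segment, whose internal service makes all guesses, including the witnesses of existential quantifiers. Action 2 calls a leaf that guesses two values and returns them to $(s_1,s_2)$. After halting, a non-root task closes and the root idles forever.

Using the next-step operator, a formula $\mathit{ok}_T$ states that consecutive segments have the services and control states prescribed by the program. It also states that all tests hold, that $[\mathit{ok}_{T_c}]_{T_c}$ holds whenever a child $T_c$ is called in action 3, and that the program halts.

The compilation takes polynomial time. We have $\Gamma\not\models[\neg\mathit{ok}_{T_1}]_{T_1}$ iff the root program can halt on some database and some inputs.

Over the schema $\{G\}$, write $x\cdot w$ for the key reached from $x$ by following the foreign keys spelled by $w\in\{0,1\}^*$. Programs implicitly test that the values they use as keys are keys.

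### C.2 Proof of Theorem 13

The following problem is NEXPTIME-complete [15]. Given tiles $0,\dots,B-1$, horizontal and vertical compatibility relations, a corner tile, and $K\ge2$ in binary, decide whether the $K\times K$ square can be tiled. Number its positions by integers $m<2^n$.

It suffices to implement a test "position $m$ carries tile $b$", with $m$ and $b$ in control bits, that has two properties.

- For a fixed database and fixed inputs, at most one $b$ passes for each $m$.
- Every assignment of tiles arises from some database and inputs.

The root then tests the corner and loops over all adjacent pairs of positions, guessing compatible tiles and testing them.

In case 1, the inputs are $x$ and keys $y_0,\dots,y_{B-1}$, which are tested to be distinct. The test is $x\cdot w=y_b$, where $w$ is the $n$-bit expansion of $m$.

In cases 2 and 3, position $m$ carries the tile of $\mathit{next}^m(x)$, for an input $x$. Case 2 uses a relation $\mathit{List}(\mathit{id},\mathit{next},\mathit{tile})$ with one foreign key, and distinct numeric inputs as tile names. Case 3 uses reals $x\in[0,1)$, with tile $\lfloor Bx\rfloor$ and $\mathit{next}(x)=Bx-\lfloor Bx\rfloor$. Both functions are defined by disjunctions of $B$ linear conditions, and the database is not consulted.

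It remains to test $z=\mathit{next}^m(x)$. Use a chain of tasks $J_n,\dots,J_0$. Task $J_k$ receives $x$, $z$, a number $m\le2^k$, and a midpoint $y$ guessed by its caller. It calls $J_{k-1}$ on $(x,y,\lfloor m/2\rfloor)$ and, in the next segment, on $(y,z,\lceil m/2\rceil)$. Task $J_0$ performs the test directly. By induction, $J_k$ can halt for some midpoint iff $z=\mathit{next}^m(x)$. ∎

### C.3 Proof of Theorem 14

Let $K_0=n\ge1$ and $K_{j+1}=2^{K_j}$. Put $\mathrm{bit}(x)=0$ if $x\cdot0=x\cdot1$, and $\mathrm{bit}(x)=1$ otherwise.

We view a key as an array of length $K_j$. For $m<K_0$, let $x[m]_0=x\cdot1^m0$. For $j\ge1$ and $m<K_j$, let $x[m]_j=x\cdot w$, where $w$ lists the $K_{j-1}$ binary digits of $m$, least significant first. We also view a key as a number:
$$\mathrm{val}_{j+1}(y)=\sum_{m<K_j}\mathrm{bit}(y[m]_j)\,2^m.$$
For $j\ge1$, define
$$\mathrm{Get}_j(x,y,z)\iff z=x[\mathrm{val}_j(y)]_j,$$
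$$\mathrm{Succ}_j(y,y',z)\iff \mathrm{val}_j(y)+1=\mathrm{val}_j(y')+K_j\,\mathrm{bit}(z).$$

A formula has *level $j$* if it is an existentially quantified conjunction of $\mathrm{Get}_j$ atoms, $\mathrm{Succ}_j$ atoms, and a quantifier-free formula over terms $x\cdot w$.

Let $\mathcal U$ be the infinite instance of $G$ whose keys are the finite binary trees. The foreign keys lead to the two subtrees, and the one-node tree points to itself. Every array of keys of $\mathcal U$ is represented by a key of $\mathcal U$, and hence so is every number below $K_j$.

A halting execution over $\mathcal U$ uses finitely many trees. It is therefore also an execution over the finite database of their subtrees.

**Lemma 15.** *Let $j\ge1$. For each formula $\Theta(\bar x)$ of level $j+1$, there is a formula $\theta(\bar x,\bar v,i)$ of level $j$, larger by at most a constant factor, with these properties.*

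1. *In every database and for all $\bar x,\bar v$: if for each $m<K_j$ some $i$ with $\mathrm{val}_j(i)=m$ satisfies $\theta(\bar x,\bar v,i)$, then $\Theta(\bar x)$ holds.*
2. *In $\mathcal U$: if $\Theta(\bar x)$ holds, then for some $\bar v$, every $i$ satisfies $\theta(\bar x,\bar v,i)$.*

*Proof.* Each of $\mathrm{Get}_{j+1}(x,y,z)$ and $\mathrm{Succ}_{j+1}(y,y',z)$ is witnessed by a sequence $e_0,\dots,e_{K_j}=z$ such that
$$\iota(e_0)\quad\text{and}\quad\chi(e_m,y[m]_j,y'[m]_j,e_{m+1})\ \text{ for all }m<K_j.$$

- For Get, take $y'=y$. The formula $\iota(e)$ is $e=x$, and $\chi(e,a,a',e')$ is $e'=e\cdot\mathrm{bit}(a)$.
- For Succ, the sequence holds the carries. The formula $\iota(e)$ is $\mathrm{bit}(e)=1$, and $\chi$ is $\mathrm{bit}(a)+\mathrm{bit}(e)=\mathrm{bit}(a')+2\,\mathrm{bit}(e')$.

All of these are Boolean combinations of equalities. Store $e_0,\dots,e_{K_j-1}$ in a new array $v$, and replace the atom by
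$$\begin{aligned}
\exists i',o,e,e',a,a'\ \ &\mathrm{Succ}_j(i,i',o)\wedge\mathrm{Get}_j(v,i,e)\wedge\mathrm{Get}_j(v,i',e')\\
&\wedge\mathrm{Get}_j(y,i,a)\wedge\mathrm{Get}_j(y',i,a')\\
&\wedge\bigl(\mathrm{bit}(o)=0\to\chi(e,a,a',e')\bigr)\\
&\wedge\bigl(\mathrm{bit}(o)=1\to\chi(e,a,a',z)\wedge\iota(e')\bigr).
\end{aligned}$$
If $\mathrm{val}_j(i)=m<K_j-1$, this checks step $m$. If $m=K_j-1$, then $i'$ has value $0$, so it checks the last step and the initial condition. Let $\bar v$ consist of the new arrays and the existential variables of $\Theta$. Property 1 follows. Property 2 holds because all the required arrays and numbers exist in $\mathcal U$. ∎

A *checker* for $\Theta(\bar x)$ is a program with inputs $\bar x$ and further inputs, called *advice*. In every database, it may halt only if $\Theta(\bar x)$ holds. In $\mathcal U$, it must be able to halt for some advice whenever $\Theta(\bar x)$ holds. A parent tests $\Theta$ by guessing advice and calling the checker.

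**Lemma 16.** *Formulas of levels 1, 2 and 3 have checkers of height 1.*

*Proof.* A formula of level 1 expands to an existential formula of polynomial size, so one test suffices.

For level 2, apply Lemma 15 and take $\bar v$ as advice. Loop over $m<K_1$ using $n$ control bits, and test $\exists i\,(\mathrm{val}_1(i)=m\wedge\theta)$.

For level 3, apply Lemma 15 twice. This gives $\theta(\bar x,\bar v,i)$ of level 2 and $\theta'(\bar x,\bar v,i,\bar v',i')$ of level 1. Take $\bar v$ as advice. Encode $(i,\bar v')$ by one key $y$, with $i=y\cdot0$ and $v'_k=y\cdot1^k0$ for $k\ge1$.

The program has two registers, stored as tuples $(y,\mathtt{null})$ and $(\mathtt{null},y)$. It keeps at most one tuple of each form. It can load an empty register with a guessed key, and clear a register by retrieving it. It can also test a register repeatedly, by retrieving and reinserting it.

Using loops over $m'<K_1$, the program can do the following.

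- It can check $\theta(\bar x,\bar v,y\cdot0)$ for a register $y$, by testing $\exists i'\,(\mathrm{val}_1(i')=m'\wedge\theta')$ for each $m'$.
- It can read the digits $\mathrm{bit}((y\cdot0)[m']_1)$ of $\mathrm{val}_2(y\cdot0)$ into a control bit, one at a time. It can thus check that this value is $0$, that it is $K_2-1$, or that it exceeds the value of the other register by one.

The program loads the registers alternately. It checks that the first value is $0$, that each further value is the successor of the previous one, and that $\theta$ holds each time. It halts after the value $K_2-1$. By Lemma 15, it is a checker. ∎

**Tracks and queues.** A *track* of level $k$ is a pair $(\tau,\gamma)$ of advice inputs. A program begins by testing that the tags $\gamma$ of its tracks are distinct. A key $u$ is a *cell* of the track if it satisfies the level-$k$ formula
$$\mathrm{Get}_k(\tau,u\cdot0,u)\wedge u\cdot1=\gamma.$$
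Its *index* is $\mathrm{val}_k(u\cdot0)$. A cell of index $m$ equals $\tau[m]_k$. So in every database, a track has at most one cell $u_m$ of each index, and different tracks have disjoint cells. In $\mathcal U$, the advice can be chosen so that all cells exist.

We need two operations.

- $\mathrm{Drain}_k$ performs exactly $K_k$ retrievals of tuples over a given track of level $k$, testing a given level-$k$ formula on each. Apart from this, it touches only tracks of lower levels.
- A *queue* of level $k$ holds a word of length $K_k$ over a fixed alphabet, initially $0^{K_k}$. The operation $\mathrm{Step}(a,b)$ is legal if the first letter is $a$. It removes that letter and appends $b$.

An *implementation* must permit only legal sequences of operations, in every database. In $\mathcal U$, with all cells present, it must permit every legal sequence.

**Lemma 17.** *Suppose that all formulas of level at most $j$ have checkers of height at most $H$. Then a task of height at most $H+1$ can implement $\mathrm{Drain}_k$ and queues of level $k$, for all $1\le k\le j$.*

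*Proof.* $\mathrm{Drain}_1$ counts in $n$ control bits. We show that $\mathrm{Drain}_k$ yields queues of level $k$, which in turn yield $\mathrm{Drain}_{k+1}$ when $k<j$. Write $K=K_k$ and take indices modulo $K$.

*Rotating a track.* The *content* of a track is $M=\{m:(u_m,\mathtt{null})\in S^T\}$. To *complete* a tuple means to retrieve a tuple with exactly one null entry, fill that entry, test the result, and insert it. A rotation has six phases.

1. Insert any number of tuples $(\mathtt{null},u_m)$.
2. Complete any number of tuples to the form $(u_{m+1},u_m)$.
3. Apply $\mathrm{Drain}_k$ to tuples of that form.
4. Insert any number of tuples $(u_m,\mathtt{null})$.
5. Complete any number of tuples to the form $(u_m,u_m)$.
6. Apply $\mathrm{Drain}_k$ to tuples of that form.

All tests have level $k$. Phases 3 and 6 each retrieve $K$ distinct pairs out of at most $K$ possible ones. So in each case, all $K$ pairs were present and none remains. In particular, no pair of cells of this track is stored between its rotations.

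Suppose that $m+1\notin M$ before a successful rotation. Phase 2 must have obtained $(u_{m+1},u_m)$ from $(\mathtt{null},u_m)$, which is absent from then on. Phase 5 must therefore have obtained $(u_m,u_m)$ from $(u_m,\mathtt{null})$, which is absent at the end. Hence the new content is a subset of $M-1=\{m:m+1\in M\}$.

Conversely, suppose that all cells exist and no tuple $(\mathtt{null},u_m)$ is stored. Insert all $K$ tuples in phases 1 and 4. In phase 2, produce each pair once, using $(u_{m+1},\mathtt{null})$ whenever it is present. In phase 5, produce each pair once, using $(\mathtt{null},u_m)$ whenever it is present. The new content is exactly $M-1$, and again no tuple $(\mathtt{null},u_m)$ is stored.

*Queues.* Use one track per letter. The invariant for a word $w=w_0\cdots w_{K-1}$ is that the content of track $a$ is a subset of $\{m:w_m=a\}$. To initialize the queue, insert any number of tuples $(u_m,\mathtt{null})$ on track $0$.

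$\mathrm{Step}(a,b)$ retrieves $(u_0,\mathtt{null})$ on track $a$, inserts $(u_0,\mathtt{null})$ on track $b$, and rotates every track of the queue. A cell $u$ is tested to have index $0$ by the formula $\exists y,o\,(\mathrm{Succ}_k(y,u\cdot0,o)\wedge\mathrm{bit}(o)=1)$.

If the retrieval succeeds, then $w_0=a$, and the invariant afterwards holds for $w_1\cdots w_{K-1}b$. In $\mathcal U$, the inclusions can be kept as equalities, so every legal step can be executed.

*Counting to $K_{k+1}$.* Dedicate a queue of level $k$ to this purpose, and set it once to $0^{K-1}\#$ by $\mathrm{Step}(0,\#)$. Repeat the following round. Perform two of the required retrievals, and then any number of steps $\mathrm{Step}(1,0)$. After that, do one of the following.

- Perform $\mathrm{Step}(\#,\#)$ and stop.
- Perform $\mathrm{Step}(0,1)$, then any number of steps $\mathrm{Step}(0,0)$ or $\mathrm{Step}(1,1)$, and then $\mathrm{Step}(\#,\#)$.

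Each round increments a binary counter with $K-1$ digits. The loop stops exactly on overflow, with the queue restored to $0^{K-1}\#$. It has then performed $2\cdot2^{K-1}=K_{k+1}$ retrievals. ∎

**Lemma 18.** *For $j\ge3$, formulas of level $j$ have checkers of height at most $j-2$.*

*Proof.* The case $j=3$ is Lemma 16. Let $\Theta$ have level $j+1\ge4$, and obtain $\theta(\bar x,\bar v,i)$ from Lemma 15. The advice consists of $\bar v$, a new track of level $j$, and the tracks needed for $\mathrm{Drain}_j$.

The checker inserts any number of tuples $(u,\mathtt{null})$ such that $u$ is a cell of the new track and $\theta(\bar x,\bar v,u\cdot0)$ holds. It then applies $\mathrm{Drain}_j$ to these tuples.

If it halts, it has inserted $K_j$ distinct cells, and hence one of every index. So $\Theta(\bar x)$ holds by Lemma 15(1). If $\Theta(\bar x)$ holds in $\mathcal U$, then by Lemma 15(2) there is advice for which all cells can be inserted. By induction and Lemma 17, the height is at most $j-1$. ∎

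**The reduction.** Let $h\ge2$, and consider a Turing machine that uses space $\exp_{h+1}(\mathrm{poly}(|w|))$ on input $w$. Choose $n$ polynomial in $|w|$ so that its configurations fit in $K_{h+1}-1$ letters.

By Lemmas 16 and 18, formulas of level at most $h+1$ have checkers of height at most $h-1$. By Lemma 17, a root of height $h$ can implement a queue of level $h+1$.

The root places an end marker in the queue and writes the initial configuration. Each further pass through the queue replaces the configuration by its successor. This needs only finite control, since the successor relation is computed by a nondeterministic letter-to-letter transducer. The root halts after a pass that produces an accepting configuration.

The root can halt on some database iff the machine accepts $w$. Hence $\Gamma\not\models[\neg\mathit{ok}_{T_1}]_{T_1}$ iff the machine accepts $w$.

Finally, consider the size of the construction. $\mathrm{Drain}_{k+1}$ contains a constant number of copies of $\mathrm{Drain}_k$, and Lemma 15 increases size by a constant factor. Each checker thus has $2^{O(h)}$ children, and the whole instance is computable in time $2^{O(h^2)}\mathrm{poly}(n)$.

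For fixed $h$, this is a polynomial reduction, and $(h+1)$-EXPSPACE is closed under complement. A problem in TOWER is decidable within a tower of exponentials whose height is elementary in $|w|$. Taking $h$ to be that height, or 2 if it is smaller, gives an elementary reduction. ∎
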